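# An Iterated Logarithm in the Optimal Complexity of Primal-Dual Algorithms with Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study saddle-point problems whose Lagrangian is smooth and strongly convex in the primal variable, and whose dual function is strongly concave. The Lagrangian itself need not be concave in the dual variable. These are the hypotheses used when a primal-dual method is analyzed as an interconnection of two stable systems. For fixed primal condition ratio $\kappa\ge2$, large dual condition ratio $\bar\kappa$ and unrestricted dimension, we show that the first-order oracle complexity is $\sqrt{\bar\kappa}\,2^{\Theta(\log^*\bar\kappa)}\log(1/\varepsilon)$, where $\log^*$ is the iterated logarithm. The lower bound holds for all randomized algorithms with arbitrary query points. The accelerated rate $1-\Omega(1/\sqrt{\bar\kappa})$, which is available for linear constraints, is therefore unattainable under the interconnection hypotheses alone.**

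## I. INTRODUCTION

A primal-dual algorithm can be viewed as dual ascent in feedback with a primal system that tracks the minimizer of the Lagrangian. Building on Du and Hu [2], Kelly and Simpson-Porco [1] use this view to obtain rates for simultaneous, extrapolated and inner-loop methods, and they propose applying it to accelerated methods. Their estimates use only that each subsystem is a smooth strongly convex problem and that the coupling is Lipschitz. Linearity of the constraints serves to verify these properties.

We ask how fast any algorithm can be under these properties. With exact dual gradients, $\Theta(\sqrt{\bar\kappa})$ steps are needed to halve the error [3]. An inner loop that supplies sufficiently accurate dual gradients costs a further factor $\log\bar\kappa$. It is natural to expect that warm starts, extrapolation or randomization reduce this factor to a constant.

Related work supports that expectation. Han [4] models the primal system as a dynamic inexact oracle and proves convergence by a small-gain argument. A logarithmic overhead appears in the generic acceleration scheme of [5], and it is removed by randomization in [6]. Optimal rates without overhead are known for linear constraints [7] and for strongly-convex-strongly-concave problems [8], where they match the lower bound of [9]. Each of the methods in [6]–[8] uses convexity beyond the properties listed above.

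*Contributions:* Our main result is that the overhead cannot be made constant. Even when the primal condition ratio is 2, every randomized first-order algorithm needs $\Omega(\sqrt{\bar\kappa}\,1.02^{\log^*\bar\kappa}\log(1/\varepsilon))$ queries in sufficiently high dimension. No loop structure is assumed, and the algorithm may store, reset or extrapolate the primal state freely. We also give a deterministic method with overhead $2^{O(\log^*\bar\kappa)}$ for fixed $\kappa$, so only the base of the exponential can be improved.

## II. BACKGROUND AND PROBLEM SETUP

### A. Preliminaries from Convex Analysis

Norms are Euclidean, logarithms are in base 2, and $c,C$ denote positive absolute constants. The number of logarithms needed to bring $t$ to at most 1 is $\log^*t$. We write $S(m,L)$ for the set of $m$-strongly convex functions with $L$-Lipschitz gradient.

Let $\Psi$ be finite with $\Psi+\frac16\|\cdot\|^2$ convex. Its Moreau envelope is
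$$\operatorname{env}\Psi(w)=\min_{\hat w}\ \Psi(\hat w)+\tfrac12\|\hat w-w\|^2 .$$
The minimizer $\hat w$, called the proximal point, is unique. The envelope has the 1-Lipschitz gradient $w-\hat w\in\partial\Psi(\hat w)$, and it is convex if $\Psi$ is. The usual subdifferential rules for sums and maxima apply to such functions [10].

### B. The Interconnection Class

Let $0<m,\bar m\le L$. We consider $\max_\lambda\min_x\mathcal L(x,\lambda)$ under three assumptions.

- **(A1)** $\nabla\mathcal L$ is $L$-Lipschitz in $(x,\lambda)$.
- **(A2)** $\mathcal L(\cdot,\lambda)$ is $m$-strongly convex, with minimizer $x_\star(\lambda)$.
- **(A3)** $F(\lambda):=-\min_x\mathcal L(x,\lambda)$ is $\bar m$-strongly convex, with minimizer $\lambda_\star$.

Put $\kappa=L/m$ and $\bar\kappa=L/\bar m$. Then $x_\star$ is $\kappa$-Lipschitz and $\nabla F(\lambda)=-\nabla_\lambda\mathcal L(x_\star(\lambda),\lambda)$. Hence $F\in S(\bar m,\bar L)$ with $\bar L=(1+\kappa)L$. The Lagrangian $f(x)+\lambda^{\mathsf T}(Ax-b)$ of [1], with $f$ smooth and strongly convex and $A$ of full row rank, belongs to this class.

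### C. Primal-Dual Algorithms and Known Rates

A *query* at any point $(x,\lambda)$ returns $\mathcal L$ and $\nabla\mathcal L$ there. We normalize the starting point by assuming $x_\star(0)=0$. Let $N(\kappa,\bar\kappa,\varepsilon)$ be the least $N$ with the following property: in every dimension, some randomized algorithm makes $N$ queries and, on every instance, returns $\lambda$ with $\|\lambda-\lambda_\star\|\le\varepsilon\|\lambda_\star\|$ with probability at least $1/2$.

For fixed $\kappa$, the analysis of the simultaneous method in [1] gives $O(\bar\kappa^2)$ steps per halving of its Lyapunov function. Restarted inexact acceleration [11] with an inner loop gives $O(\sqrt{\bar\kappa}\log\bar\kappa)$ queries per halving of the error. The classical lower bounds [3], [9] give $\Omega(\sqrt{\bar\kappa})$.

## III. A LOWER BOUND FOR ALL FIRST-ORDER ALGORITHMS

*Theorem 3.1 (**Lower Bound**):* There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge2$, $\bar\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$,
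$$N(\kappa,\bar\kappa,\varepsilon)\ \ge\ c\,\sqrt{\bar\kappa}\;1.02^{\log^*\bar\kappa}\,\log(1/\varepsilon).$$

The hard dual function contains two staircases, and both must be descended. One query can advance both only when their current steps have the same height. Keeping the heights aligned requires continual motion of one dual coordinate, which we call a clock. We design the primal problem so that every new clock position is expensive. Part of the work then becomes sequential, which costs a constant factor. Replacing each step by a copy of the whole construction repeats this loss at about $\frac12\log^*\bar\kappa$ scales.

Several tools are borrowed. Single staircases come from [12], and their smoothing from [13]. Random rotations and the treatment of large queries follow [14]–[16].

### A. Two Staircases and a Clock

Fix $J\ge1$ and let $\Lambda=100^J\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute integer. Start from $(n_0,M_0,\Delta_0,Z_0)=(1,5,4,1)$. For $1\le j\le J$ define, in order,
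$$B_j=\Lambda M_{j-1}n_{j-1},\qquad \eta_j=\Lambda^{-2B_j-3},\qquad K_j=\eta_j^{-4},$$
$$n_j=10K_jn_{j-1},\qquad B_j'=\Lambda n_j,\qquad M_j=\Lambda^{2B_j'+3},$$
$$D_j=\Delta_{j-1}+1,\qquad \Delta_j=9K_jD_j,\qquad Z_j=\eta_j^{-2}+\tfrac{89}{9}K_jZ_{j-1}.$$
At the top level we allow $K_J$ to be any integer at least $\eta_J^{-4}$.

These definitions give $\Delta_j+1\le5n_j\le M_j$ and $18M_{j-1}\le M_j$. They also give
$$\Delta_jZ_j\le89K_j^2\,(1+1/\Delta_{j-1})(1+\eta_j^2)\,\Delta_{j-1}Z_{j-1},$$
and therefore
$$\Delta_JZ_J\le6\,(0.89)^J\,n_J^2. \tag{1}$$

Let $h_0(p)=p-2$ on $\mathbb R$. The argument of $h_j$ consists of a scalar *clock* $p_0$, *fine* blocks $a^1,\dots,a^{9K_j}$ and *coarse* blocks $c^1,\dots,c^{2K_j}$. With $\xi=\eta_jp_0$, set
$$h_j=-1+\max\Big\{-\xi,\ \max_i\big[h_{j-1}(a^i)-(i-1)D_j\big],\ \max_l\big[\xi+9h_{j-1}(c^l/3)-9(l-1)D_j\big]\Big\}. \tag{2}$$

Unrolling $h_J$ gives a tree whose leaves have level 0. Each node $v$ owns one coordinate $p_v$ and has a *scale* $\sigma_v$. The root has scale 1, a fine child inherits its parent's scale, and a coarse child has three times that scale.

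For a node $v$ of level $j$, its *value* is $h_j$ evaluated at the coordinates of its subtree divided by $\sigma_v$. If $j\ge1$ we write $\xi_v=\eta_jp_v/\sigma_v$. A coordinate is *small* if $|p_v|\le2\sigma_v$.

*Lemma 3.2 (**Staircase Bounds**):* Consider a node of level $j$.

(a) If all coordinates in its subtree are small, its value is at most $0$.

(b) If some leaf in its subtree is small, its value is at least $-\Delta_j$.

(c) Every subgradient of $h_j$ has squared norm at least $1/Z_j$.

*Proof:* All three claims hold for $j=0$, and we use induction. Part (a) follows from (2), since a small clock has $|\xi|\le1$.

For (b), a small leaf in a fine child gives $h_j\ge-1-\Delta_{j-1}-(9K_j-1)D_j=-\Delta_j$. For a small leaf in a coarse child, average that child's term with the term $-\xi$. This gives
$$h_j\ge-1-\tfrac92\big(\Delta_{j-1}+(2K_j-1)D_j\big)\ge-\Delta_j.$$

For (c), let $z_0=1$. Let $z_j$ have clock $-1/\eta_j$, fine blocks $z_{j-1}$ and coarse blocks $\frac23z_{j-1}$. Then $\|z_j\|^2=Z_j$, and every slope in (2) has inner product at least 1 with $z_j$. Cauchy–Schwarz completes the proof. ∎

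To handle every accuracy, fix an integer $E\ge1$. Take copies $r=0,\dots,E$ of the tree on disjoint coordinate blocks $p^{(r)}$, and multiply all scales in copy $r$ by $2^{-r}$. Define
$$\varphi_r(p)=h_J(2^rp^{(r)})+2\Delta_J,\qquad H(p)=\frac14\sum_{t=0}^E4^{-t}\max\Big\{0,\ \max_{r\le t}3^{t-r}\varphi_r(p)\Big\}. \tag{3}$$

The function $4^{-r}\varphi_r$ is a maximum of affine *pieces*, and a piece is *active* if it attains this maximum. Each leaf $i$ occurs in exactly one piece, which is $\sigma_ip_i$ plus an affine function of the clocks of its ancestors. A level-$j$ clock $p_v$ has coefficient $0$ or $\pm\eta_j\sigma_v$ in every piece.

Since $\frac14\sum_{k\ge0}(3/4)^k=1$, a subgradient of $H$ is a nonnegative combination of gradients of active pieces, with total weight at most one in each tree.

### B. Construction of the Lagrangian

Fix a smooth $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,\frac14]$ and $s=1$ on $[\frac12,\infty)$. Fix a smooth $\beta$ with $\beta(t)=t$ on $[-2,2]$, $|\beta|\le5$, $0\le\beta'\le1$ and $|\beta''|\le\frac14$.

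A *lock* of a node $v$ consists of an interval $I$ of clock values and a *chain* of $B$ new primal coordinates $y_1,\dots,y_B$. Every node of level $j\ge1$ receives:

- a *near lock* with $I=\{p_v:k\le\xi_v\le k+1\}$ and $B=B_j$, for each integer $2\le k\le\Delta_j$;
- a *far lock* with $I=\{p_v:\xi_v\ge M_j\}$ and $B=B_j'$.

For each lock put $b_k=\sigma_v\Lambda^{2(B-k+1)}$ for $0\le k\le B$, and
$$\chi(t)=1-s\big(\operatorname{dist}(t,I)/b_0\big),\qquad \chi^+(t)=1-s\big(\operatorname{dist}(t,I)/(4b_0)\big).$$
Both functions vanish when $\xi_v\le1$. Near any point, they are nonzero for at most four near locks of $v$.

With the convention $y_0=b_0$, define
$$q(y,p)=\sum_{\text{locks}}\chi^+(p_v)\sum_{k=1}^Bb_k^2\;s\Big(\frac{y_{k-1}}{b_{k-1}}\Big)\,\Lambda\sin\Big(\frac{y_k/b_k-1}{\Lambda}\Big). \tag{4}$$
Differentiating a sine twice in $y_k$ contributes at most $1/\Lambda$ to the Hessian. The other contributions between chain coordinates are $O(\Lambda^{-2})$. The entry between $p_v$ and $y_k$ is $O(\Lambda^{-2k})$, and the diagonal entry of $p_v$ is $O(\Lambda^{-3})$. Summing along rows gives $\|\nabla^2q\|\le C/\Lambda$.

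The locks act on the dual problem by masking leaves. For a leaf $i$, let
$$o_i=\prod_{\text{locks of ancestors }v\text{ of }i}\Big[1-\chi(p_v)\big(1-s(y_B/b_B)\big)\Big],\qquad \tilde p_i=p_i-(1-o_i)\,\sigma_i\,\beta(p_i/\sigma_i). \tag{5}$$
For clocks let $\tilde p_v=p_v$. If $p_i$ is small, then $\tilde p_i=o_ip_i$ is small and $\partial\tilde p_i/\partial p_i=o_i$.

Locally, at most $5J$ factors of $o_i$ are nonconstant. A factor belonging to $v$ varies on a length of at least $\Lambda^2\sigma_v$, whereas $\sigma_i\le3^J\sigma_v$. Hence
$$\sigma_i\|\nabla o_i\|\le CJ3^J\Lambda^{-2},\qquad \sigma_i^2\|\nabla^2o_i\|\le CJ^29^J\Lambda^{-4}.$$
For large $\Lambda_0$, every piece evaluated at $\tilde p(y,p)$ thus has Hessian norm at most $1/3$. Its partial derivative in $p_v$, or in a chain coordinate of $v$, is at most $\sigma_v$ in magnitude. Different trees use disjoint variables, so the weights in (3) show that $H(\tilde p(y,p))+\frac16\|(y,p)\|^2$ is convex.

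Choose $G$ so that $H(p)$ and $H(\tilde p(y,p))$ are $G$-Lipschitz and at most $G(1+\|p\|)$. Let $R\ge\max\{1,4G\}$. Let $\pi:\mathbb R^d\to\mathbb R^d$ be a smooth radial map that is the identity on the ball of radius $4R$ and satisfies $\|\pi\|\le5R$, $\|D\pi\|\le1$ and $\|D^2\pi\|\le C/R$.

Let $U$ and $V$ be matrices with orthonormal columns in $\mathbb R^d$, indexed by the tree and chain coordinates respectively. For $0<\mu\le1/(8\Delta_JZ_J)$, define
$$\Psi(y,\lambda)=\max\big\{H(\tilde p(y,U^{\mathsf T}\lambda)),\ 4G(\|\lambda\|-R)\big\},$$
$$g(x,\lambda)=\tfrac12\|x\|^2-q\big(V^{\mathsf T}\pi(x),U^{\mathsf T}\pi(\lambda)\big),\qquad g_\star(\lambda)=\min_xg(x,\lambda),$$
$$\mathcal L(x,\lambda)=12\big(g(x,\lambda)-g_\star(\lambda)\big)-\operatorname{env}\Psi\big(V^{\mathsf T}\pi(x),\lambda\big)-\tfrac\mu2\|\lambda\|^2. \tag{6}$$
Let $\Psi_0(\lambda)$ be the convex function obtained from $\Psi$ by replacing $\tilde p$ with $U^{\mathsf T}\lambda$.

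We record how the proximal point $(\hat y,\hat\lambda)$ of $\Psi$ relates to $(y,\lambda)$. If $\|\lambda\|>4R$, then $\|\hat\lambda\|>3R$ and the norm term is strictly dominant there. In general, the norm term is active only if $\|\hat\lambda\|\ge R$. With $p=U^{\mathsf T}\hat\lambda$, the optimality condition gives some $\tau\in[0,4G/R]$ such that
$$\big|(1+\tau)p_v-(U^{\mathsf T}\lambda)_v\big|\le\sigma_v,\qquad|\hat y_k-y_k|\le\sigma_v \tag{7}$$
for all nodes $v$ and their chain coordinates. The statements about $\hat\lambda$ also hold for $\Psi_0$.

*Lemma 3.3 (**Admissibility**):* For all sufficiently large $R$, independently of $d,U,V$, the function (6) satisfies (A1)–(A3) with $(m,L,\bar m)=(8,16,\mu)$, and $x_\star(0)=0$. Moreover $\lambda_\star\ne0$, and the block of $U^{\mathsf T}\lambda_\star$ in tree $E$ has norm at least $\frac{\sqrt3}{2}2^{-E}\|\lambda_\star\|$.

*Proof:* The gradients of $q$ and $\operatorname{env}\Psi$ are bounded independently of $R$. For large $R$, the function $g-\frac12\|x\|^2$ therefore has a $0.01$-Lipschitz gradient. It follows that $x_g(\lambda):=\operatorname{argmin}_xg(x,\lambda)$ is 1-Lipschitz and $\nabla g_\star$ is $0.02$-Lipschitz. Thus $\mathcal L-6\|x\|^2$ has a 4-Lipschitz gradient, which gives (A1) and (A2).

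For large $R$ we have $\|x_g\|\le R$. Hence $x_g=Vy$, where $y$ is the unique solution of $y=\nabla_yq(y,U^{\mathsf T}\pi(\lambda))$. This equation separates over the chains. A chain with $\chi^+=1$ has $y_k=b_k$ for all $k$, and a chain with $\chi^+=0$ vanishes. In particular $x_g(0)=0$.

Let $\hat\lambda$ be the proximal point of $\Psi_0$ at $\lambda$, and let $p=U^{\mathsf T}\hat\lambda$. We claim that $\Psi=\Psi_0$ near $(y,\hat\lambda)$. This is clear if $\|\lambda\|>4R$, so assume $\|\lambda\|\le4R$ and consider one lock.

If $\operatorname{dist}(p_v,I)>b_0/2$, its factor in (5) equals 1 nearby. Otherwise (7) gives $\operatorname{dist}((U^{\mathsf T}\lambda)_v,I)\le b_0$. For a near lock this holds because $\tau p_v\to0$ uniformly as $R\to\infty$. For a far lock it holds because $\tau p_v\ge0$. Then $\chi^+=1$ and $y_B=b_B$, so the factor again equals 1 nearby. This proves the claim.

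Consequently $(y,\hat\lambda)$ is a local, and hence the global, minimizer of the strongly convex problem defining $\operatorname{env}\Psi(y,\lambda)$. So $\nabla_y\operatorname{env}\Psi(y,\lambda)=0$, which gives $x_\star=x_g$ and
$$F=\operatorname{env}\Psi_0+\tfrac\mu2\|\cdot\|^2 .$$
This proves (A3).

Finally, $(1+\mu)\lambda_\star$ minimizes $\Psi_0+\frac{\mu'}2\|\cdot\|^2$, where $\mu'=\mu/(1+\mu)$. Let $p^\circ$ minimize $\frac14\max\{0,h_J+2\Delta_J\}+\frac{\mu'}2\|\cdot\|^2$. Suppose $h_J(p^\circ)>-2\Delta_J$. Then $-4\mu'p^\circ\in\partial h_J(p^\circ)$, and Lemma 3.2(c) gives
$$h_J(0)\ge h_J(p^\circ)+\frac1{4\mu'Z_J}>0,$$
contrary to Lemma 3.2(a). So $h_J(p^\circ)\le-2\Delta_J$, and $p^\circ\ne0$ by Lemma 3.2(b).

Now $\Psi_0(\lambda)\ge\frac14\sum_r4^{-r}\max\{0,\varphi_r(U^{\mathsf T}\lambda)\}$. After adding $\frac{\mu'}2\|\lambda\|^2$, the right side is minimized at $Up$ with $p^{(r)}=2^{-r}p^\circ$. Equality holds at that point for large $R$. Hence $(1+\mu)\lambda_\star=Up$, and the last assertion follows from $\sum_r4^{-r}\le4/3$. ∎

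### C. The Information in a Query

The gradients of (6) have the form $\nabla_x\mathcal L=\alpha x+V\gamma$ and $\nabla_\lambda\mathcal L=\alpha'\lambda+U\gamma'$. Here $\gamma,\gamma'$ are combinations of gradients of $q$ and of pieces active at the proximal point. Fix such a representation. Its coefficients, and the value of $\mathcal L$, depend only on $\|x\|$, $\|\lambda\|$, $V^{\mathsf T}x$ and $U^{\mathsf T}\lambda$.

A coordinate is *revealed* at the first query where its entry in $\gamma$ or $\gamma'$ is nonzero. It is *hidden* at a query if no earlier query revealed it. We treat the output as one further query.

*Lemma 3.4 (**Random Embedding**):* Fix $N$ and $\delta\in(0,1)$, and let $U,V$ be independent and uniformly distributed. If $d$ is large enough, the following holds with probability at least $3/4$ for any algorithm making $N$ queries. At every query, the hidden parts of $U^{\mathsf T}\lambda$ and $V^{\mathsf T}x$ have norms at most $\delta\|\lambda\|$ and $\delta\|x\|$ respectively.

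*Proof:* Fix the algorithm's random seed. After each query, disclose $U^{\mathsf T}\lambda$, $V^{\mathsf T}x$ and the newly revealed columns. This determines the oracle's answer.

Let $S_k$ be the span of the dual queries and revealed columns of $U$ before query $k$. Let $w_k$ be the normalized component of the $k$th dual query orthogonal to $S_k$, or zero if there is none. Each disclosure conditions $U$ on the product of $U$ or $U^{\mathsf T}$ with an already determined vector. By induction, the conditional law of $U$ is invariant under orthogonal maps that fix $S_k$ pointwise. If $U$ has $d_1$ columns, this gives
$$\mathbb E\|U^{\mathsf T}w_k\|^2\le\frac{d_1}{d-N-d_1}.$$

Let $W$ have the nonzero $w_k$ as its columns, which are orthonormal. For large $d$, Markov's inequality gives $\|U^{\mathsf T}W\|\le\delta/2$ with probability at least $7/8$. Each query can be written as $\lambda=Wa+Ub$, with $b$ supported on previously revealed coordinates. On the above event $\|\lambda\|^2\ge\frac12\|a\|^2$, so the hidden part of $U^{\mathsf T}\lambda$ has norm at most $\frac\delta2\|a\|\le\delta\|\lambda\|$. The same argument applies to $V$. ∎

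Take $\delta=2^{-E}/(8R)$ and work on this event from now on. By (7), hidden tree coordinates are small at the proximal point whenever $\|\lambda\|\le4R$. When $\|\lambda\|>4R$, the envelope term reveals nothing.

A node is *touched* once a tree coordinate in its subtree is revealed. It is *finished* once all its leaves are revealed. A lock is *solved* once its last chain coordinate is revealed.

*Lemma 3.5 (**Discovery Rules**):*

(a) A chain is revealed in order, at most one coordinate per query, and only after the clock of its node is revealed. A query advances at most four near chains of each node.

(b) If a node is unfinished before a query, that query reveals nothing in a later sibling of the same kind, fine or coarse. Likewise, if a tree is unfinished, nothing is revealed in a later tree.

(c) When a leaf is revealed, its piece is active at the proximal point. Every lock of an ancestor $v$ with $p_v\in I$ at that point was solved earlier.

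*Proof:* A hidden chain coordinate has magnitude at most $2\sigma_v<b_k/4$, both in $V^{\mathsf T}\pi(x)$ and at the proximal point. So $s$ and $s'$ vanish there. A hidden clock lies outside the supports of its functions $\chi$ and $\chi^+$. Part (a) now follows from (4) and (5). It also follows that $g$ and $g_\star$ reveal no tree coordinates.

For (b), use induction on the queries, so that the later sibling is still untouched. By Lemma 3.2 at $\tilde p$, its value is at most 0, while the unfinished node has value at least $-\Delta_{j-1}>-D_j$, where $j$ is their parent's level. By (2), no piece in the later sibling is active. For trees, an unfinished tree has $\varphi_r\ge\Delta_J$ and an untouched one has $\varphi_{r'}\le2\Delta_J$. When $r'>r$, the factor 3 in (3) makes tree $r'$ inactive in every summand.

For (c), the partial derivative of the leaf's piece is $\sigma_io_i$. An unsolved lock with $p_v\in I$ forces $o_i=0$. ∎

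### D. Counting the Queries

*Lemma 3.6 (**Cost of One Tree**):* More than $n_J/2$ queries are needed from the query that first touches a tree to the query that finishes it, inclusive.

*Proof:* Suppose the number of these queries is $T\le n_J/2$. We will find more than $n_J/2$ leaves that are revealed at distinct queries.

*Step 1: Few locks are solved in time.* Let $r_v$ count the near locks of $v$ solved before the query that finishes $v$. Call $v$ *wild* if its far lock is solved before that query. Call a leaf *tame* if it has no wild ancestor.

By Lemma 3.5(b), at any time at most $2^J$ nodes of each level are touched but unfinished. Lemma 3.5(a) then gives
$$\sum_{v\text{ of level }j}r_v\le\frac{4\cdot2^JT}{B_j},\qquad\#\{\text{wild nodes of level }j\}\le\frac{2^JT}{B_j'}. \tag{8}$$

When a tame leaf is revealed, its level-$j$ ancestor $v$ has $\xi_v<M_j$ by Lemma 3.5(c). The value of $v$ is attained by the leaf's piece. By induction along the path, this value is at most $M_j+18M_{j-1}\le2M_j$. By Lemma 3.2(b), it is at least $-M_j$.

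*Step 2: Simultaneous progress restricts the clock.* Fix $v$ of level $j$, and write $K=K_j$, $D=D_j$, $M=M_{j-1}$. Call $(i,l)$ a *tie* if one query reveals a tame leaf in fine child $i$ and a tame leaf in coarse child $l$. Both pieces are then active. The values $\alpha,\alpha'\in[-2M,2M]$ of the two children therefore satisfy
$$\alpha-(i-1)D=\xi_v+9\alpha'-9(l-1)D.$$
Since $D,M\ge5$, the number $\theta=l-i/9$ obeys
$$\Big|\theta-\frac{\xi_v}{9D}\Big|\le\frac89+\frac{4M}9\le M-1.$$

By Lemma 3.5(c), either $\xi_v<2$, or $\xi_v>9KD$, or the clock lies in the interval of a solved near lock. So either $\theta\le M$, or $\theta\ge K-M$, or $\theta$ lies in one of $r_v$ fixed intervals of length $2M$.

*Step 3: Many coarse children occur in no tie.* Call such children *free*. Choose one tie for each coarse child that is not free, and list these ties as $(i_k,l_k)$ with $l_k$ increasing. By Lemma 3.5(b), $i_k$ is nondecreasing. Put $(0,0)$ at the start of the list and $(9K,2K+1)$ at the end. Then $\theta_k=l_k-i_k/9$ begins at $0$ and ends at $K+1$, and
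$$\#\{\text{free children}\}=\sum_k(l_{k+1}-l_k-1)\ge\sum_k(\theta_{k+1}-\theta_k-1)_+.$$

Every point of $[0,K]$ lies in some $[\theta_k,\theta_{k+1})$. By Step 2, the intervals $[\theta_k,\theta_k+1]$ cover a subset of $[0,K]$ of measure at most $3M(r_v+2)$. The rest is covered by the intervals $(\theta_k+1,\theta_{k+1})$. Therefore
$$\#\{\text{free children}\}\ge K_j-3M_{j-1}(r_v+2). \tag{9}$$

*Step 4: Selection.* Descend from the root. Discard every wild node with its subtree. At each other node, keep all fine children and $K_j$ free coarse children, or all free ones if there are fewer.

The surviving leaves are tame, and no two are revealed by the same query. Indeed, at their lowest common ancestor, such a pair would either violate Lemma 3.5(b) or form a tie with a free child.

Without wild nodes or shortages of free children, $n_J$ leaves would survive. There are at most $2^Jn_J/n_j$ nodes of level $j$. By (8) and (9), the number lost is at most
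$$\sum_{j=1}^J\left[\frac{2^JT}{B_j'}\,n_j+3M_{j-1}n_{j-1}\Big(\frac{4\cdot2^JT}{B_j}+\frac{2\cdot2^Jn_J}{n_j}\Big)\right]\le\frac{J2^J(13T+n_J)}{\Lambda}<\frac{n_J}2,$$
where we used $K_j\ge\Lambda M_{j-1}$. Hence $T>n_J/2$, a contradiction. ∎

*Proof of Theorem 3.1:* First take every $K_j$ equal to $\eta_j^{-4}$. For $j\ge2$ the definitions give $\log\log(M_j^7)\le M_{j-1}^7$. Also $\log^*(M_1^7)\le\log^*J+O(1)$. Thus
$$\log^*(128\Delta_JZ_J)\le2J+\log^*J+O(1),$$
and we can choose $J=(\frac12-o(1))\log^*\bar\kappa$ with $128\Delta_JZ_J\le\bar\kappa$.

Now increase $K_J$ as far as this inequality permits. A unit increase multiplies $\Delta_JZ_J$ by at most 4, so $\bar\kappa\le512\Delta_JZ_J$. Since $0.89^{-1/4}>1.029$, inequality (1) yields
$$n_J\ge c\sqrt{\bar\kappa}\,1.02^{\log^*\bar\kappa}.$$

Take $\mu=16/\bar\kappa$ and $E=\lfloor\log(1/\varepsilon)\rfloor-1\ge\frac13\log(1/\varepsilon)$. By Lemma 3.3, every instance (6) belongs to the class. By Lemmas 3.5(b) and 3.6, tree $E$ is untouched after at most $En_J/2$ queries.

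An output with $\|\lambda\|>2\|\lambda_\star\|$ fails. Any other output satisfies
$$\|\lambda-\lambda_\star\|\ge\Big(\tfrac{\sqrt3}2\,2^{-E}-2\delta\Big)\|\lambda_\star\|>2^{-E-1}\|\lambda_\star\|\ge\varepsilon\|\lambda_\star\|.$$
The algorithm thus fails with probability at least $3/4$ on average over $(U,V)$, and hence on some fixed instance. ∎

## IV. ANALYSIS OF A NESTED INNER-LOOP ALGORITHM

We now show that the overhead need not exceed an exponential of $\log^*\bar\kappa$.

*Theorem 4.1 (**Nested Inner Loops**):* For $\kappa,\bar\kappa\ge1$ and $0<\varepsilon\le1/2$, a deterministic algorithm achieves
$$N(\kappa,\bar\kappa,\varepsilon)\le C^{\,1+\log^*(\kappa\bar\kappa)}\,\kappa\,\sqrt{\bar\kappa}\,\log(1/\varepsilon).$$

The algorithm runs long inner loops only rarely. Between them it solves a much better conditioned proximal problem by calling itself. The outer iteration is that of Monteiro and Svaiter [17], and the proximal problems are solved by accumulating regularizers as in [18], [19].

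*Proof:* Notation is local to this proof. Let $e=\|x-x_\star(\lambda)\|/\kappa$ be the tracking error. Moving $\lambda$ increases $e$ by at most the distance moved. A *sweep* of $O(\sqrt\kappa)$ accelerated gradient steps on $\mathcal L(\cdot,\lambda)$ halves $e$ [3]. The estimate $-\nabla_\lambda\mathcal L(x,\lambda)$ of $\nabla F(\lambda)$ has error at most $\bar Le$. We count sweeps and gradient estimates as operations.

Consider objectives $\Phi\in S(m',L')$, with $L'\ge\bar L$, that equal $F$ plus a known convex quadratic. Let $\lambda_\Phi$ be the minimizer. Let $T(Q)$ be the number of operations needed to halve any upper bound $R$ on $\max\{\|\lambda-\lambda_\Phi\|,e\}$, without knowing $R$, whenever $L'/m'\le Q$.

Gradient descent with $O(\log2Q)$ sweeps per step gives $T(Q)=O(Q\log2Q)$. So $t(Q):=\sup_{1\le Q'\le Q}T(Q')/\sqrt{Q'}$ is finite. Now let $L'/m'=Q$ be large, and put $\omega=L'/\log^2Q\ge m'$.

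*Step 1: A proximal step.* Start at $\lambda=w$ with $e\le\delta$. We construct $\lambda^+$ such that
$$\|\nabla\Phi(\lambda^+)+\omega(\lambda^+-w)\|\le\omega\max\{\|\lambda^+-w\|,\delta\}, \tag{10}$$
and such that the final $e$ is at most the same maximum.

Set $w_0=w$ and $I=\lceil\log_4(L'/\omega)\rceil$. For $i=0,\dots,I$, let
$$\Phi_i=\Phi+\sum_{l=0}^i\frac{4^l\omega}2\|\cdot-w_l\|^2,$$
with minimizer $w_i^\star$. Apply six halvings for $\Phi_i$, starting at $w_i$, to obtain $w_{i+1}$. Return $\lambda^+=w_{I+1}$.

Put $R_i=64^{-i}\max\{\|w-w_0^\star\|,\delta\}$. Comparing the values of $\Phi_{i+1}$ at $w_{i+1}^\star$ and $w_i^\star$ gives $\|w_{i+1}-w_{i+1}^\star\|\le\|w_{i+1}-w_i^\star\|$. By induction, stage $i$ starts with both errors at most $R_i$ and ends with both at most $R_{i+1}$. Hence $\|w_I^\star-w_l\|\le2R_l$ for $l\le I$. Since $\nabla\Phi_I(w_I^\star)=0$,
$$\|\nabla\Phi_0(\lambda^+)\|\le2\sum_{l=1}^I4^l\omega R_l+(L'+\omega)R_{I+1}\le\tfrac12\omega R_0.$$

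Strong convexity gives $\|\lambda^+-w_0^\star\|\le R_0/2$, so $R_0\le2\max\{\|\lambda^+-w\|,\delta\}$. This proves (10) and the bound on $e$. The condition ratio of $\Phi_i$ is at most $1+4^{-i}\log^2Q$. The total cost is therefore at most $C\,t(1+\log^2Q)\log Q$.

*Step 2: The outer iteration.* Let
$$n=\lceil8\sqrt{\omega/m'}\rceil,\qquad a_k=\frac k{2\omega},\qquad A_k=\sum_{i\le k}a_i,\qquad\delta=\frac R{2n^2}.$$
The number $\delta$ is used only in the analysis. Start from $z_0=\lambda_0$, and for $k=1,\dots,n$ do the following.

1. Move to $w^k=(A_{k-1}\lambda_{k-1}+a_kz_{k-1})/A_k$ and perform $W$ sweeps.
2. Compute $\lambda_k$ from $w^k$ by Step 1, and perform $W$ more sweeps.
3. Form the estimate $\hat g_k$ of $g_k=\nabla\Phi(\lambda_k)$, and set $z_k=z_{k-1}-a_k\hat g_k$.

Suppose for now that each group of sweeps leaves $e\le\omega\delta/L'$, so that $\|\hat g_k-g_k\|\le\omega\delta$. Define
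$$P_k=2A_k\big(\Phi(\lambda_k)-\Phi(\lambda_\Phi)\big)+\|z_k-\lambda_\Phi\|^2,$$
and let $\bar P_k$ be the same quantity with $g_k$ in place of $\hat g_k$ in the last update. Convexity, the inequality $\omega a_k^2\le A_k$ and (10) give
$$\bar P_k-P_{k-1}\le2A_kg_k^{\mathsf T}(\lambda_k-w^k)+\frac{A_k}\omega\|g_k\|^2\le\omega A_k\delta^2.$$

Both $\sqrt{\bar P_k}$ and $\sqrt{P_k}$ are thus at most $\sqrt{P_{k-1}}+2k\delta$, and hence at most $2R$. Strong convexity yields
$$\|\lambda_k-\lambda_\Phi\|\le\frac{4R}k\sqrt{\omega/m'},$$
which is at most $R/2$ for $k=n$.

The bound on $\lambda_k$ follows from $\bar P_k$, so it holds before the second group of sweeps. Inductively, all $w^k$ and $\lambda_k$ lie within $4\sqrt QR$ of $\lambda_\Phi$, and each group of sweeps starts with $e\le9\sqrt QR$. Since $\omega\delta/L'\ge R/(162Q^2)$, the choice $W=\lceil C\log Q\rceil$ justifies our supposition.

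*Step 3: The recursion.* Since $n\le9\sqrt Q/\log Q$, we obtain $T(Q)\le C\sqrt Q\,t(1+\log^2Q)$ for large $Q$. Two applications of the map $Q\mapsto1+\log^2Q$ take a large $Q$ below $\log Q$. Hence $t(Q)\le C^{1+\log^*Q}$.

Apply $\lceil\log(1/\varepsilon)\rceil$ halvings to $\Phi=F$, with $Q=(1+\kappa)\bar\kappa$ and initial $e=0$. Each operation costs $O(\sqrt\kappa)$ queries, which gives the stated bound. ∎

## V. COMPARISON OF RATES

For fixed $\kappa\ge2$ and large $\bar\kappa$, Theorems 3.1 and 4.1 give
$$N(\kappa,\bar\kappa,\varepsilon)=\sqrt{\bar\kappa}\;2^{\Theta(\log^*\bar\kappa)}\log(1/\varepsilon),$$
uniformly in $\varepsilon\le1/4$. This lies strictly between the orders $\sqrt{\bar\kappa}$ and $\sqrt{\bar\kappa}\log\bar\kappa$ of Section II-C.

The extra factor cannot be absorbed into a transient. Suppose a method satisfies $\mathbb E\|\lambda^k-\lambda_\star\|\le C'\rho^k\|\lambda_\star\|$ after $k$ queries throughout the class. Here $C'$ and $\rho$ may depend on $\kappa$ and $\bar\kappa$, but not on the dimension. Markov's inequality and Theorem 3.1 with $\varepsilon\to0$ give
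$$1-\rho\le\frac{C}{\sqrt{\bar\kappa}\;1.02^{\log^*\bar\kappa}}.$$

For linear constraints [7], and for Lagrangians that are strongly concave in $\lambda$ [8], the rate $1-\rho=\Omega(1/\sqrt{\bar\kappa})$ is attainable at fixed $\kappa$. There is no conflict, because the instances (6) are not concave in $\lambda$. The comparison shows that no proof of those rates can rely on (A1)–(A3) alone.

## VI. CONCLUSION

For a fixed primal condition ratio of at least 2, we have determined the dimension-free complexity of smooth saddle-point problems with a strongly convex primal problem and a strongly concave dual function, up to the base of an exponential in $\log^*\bar\kappa$. This factor is negligible at practical problem sizes, but it is unbounded, and no first-order algorithm avoids it. The exact base and the joint dependence on both condition ratios remain open.

## REFERENCES

[1] S. Kelly and J. W. Simpson-Porco, "An interconnected systems approach to convergence analysis of discrete-time primal-dual algorithms," in *Proc. ACC*, 2024.

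[2] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *Proc. AISTATS*, 2019.

[3] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[4] S. Han, "Gradient methods with dynamic inexact oracles," arXiv:2007.01206, 2020.

[5] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," in *Proc. ICML*, 2022.

[7] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," in *Proc. AISTATS*, 2022.

[8] D. Kovalev and A. Gasnikov, "The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization," in *Proc. NeurIPS*, 2022.

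[9] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, vol. 194, 2022.

[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[11] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

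[16] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[17] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[18] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[19] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.
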